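# One Inequality: Proving convergence of MaxInfoRL through signed value gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxInfoRL (Sukhija et al., 2025) adds an information gain bonus to soft policy iteration. Its main theorem states that the iteration converges to a policy that is optimal within a given class. The standard route to such a result constructs a Bellman optimality operator, identifies its fixed point with the optimal value, and proves policy improvement separately. In this work, we replace these steps with one inequality, which has a three-line proof. Three substitutions into it give policy improvement, geometric convergence, and optimality of the limit. The argument covers arbitrary state spaces, action spaces, and policy classes, and uses no result from dynamic programming. We also show that the maximum in the policy update must be attained at the limit, and that convergence must in general refer to values. Finally, we give a short proof of the accompanying regret bound for bandits.

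| Choice of $Q$ in inequality (4) | Compared with | Conclusion |
|---|---|---|
| current value $Q^{\pi_k}$ | $\pi_k$ | the update improves the policy |
| current value $Q^{\pi_k}$ | every $\pi\in\Pi$ | the error shrinks by a factor $\gamma$ |
| limiting value $Q^*$ | every $\pi\in\Pi$ | the limit is the value of an optimal policy |

*Table 1: The proof applies the same inequality three times.*

## 1 Introduction

Soft policy iteration is the idealized algorithm behind SAC (Haarnoja et al., 2018) and many other off-policy reinforcement learning methods. Sukhija et al. (2025) direct its exploration with a bonus for information about the unknown dynamics. Their Theorem 3.1 states that the modified iteration converges to an optimal policy in the class $\Pi$ if rewards, entropies, and model uncertainty are bounded.

Their proof cites standard results for policy evaluation and unrolls the Bellman equation to obtain policy improvement. It then passes from monotone values to a limiting policy without further argument, and refers to Haarnoja et al. (2018) for optimality. The shortest complete alternative we know is the classical proof that policy iteration converges geometrically (Puterman, 1994; Nanda & Chen, 2026). That proof rests on the theory of the Bellman optimality equation, which must first be set up for the bonus and the class $\Pi$. We show that neither this theory nor the unrolling is needed.

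**Contributions**

1. We prove the convergence theorem, with rate $\gamma^k$, from a single inequality. The inequality is a signed version of the estimate behind the greedy-policy bound of Singh & Yee (1994). The entire argument is in Appendix A.
2. We settle two points that the original statement leaves implicit: the existence of the maximizer and the sense of convergence. An example shows that our formulation cannot be strengthened on these points without further hypotheses.
3. We reprove the regret bound of Sukhija et al. (2025, Theorem A.1), with explicit constants and for a wider range of exploration schedules (Appendix C).

## 2 Background

We recall the setting of Sukhija et al. (2025) and the two steps of their iteration.

### 2.1 Problem Setting

Consider a Markov decision process with measurable state and action spaces $\mathcal S,\mathcal A$, transition kernel $p$, expected reward $r(s,a)$, and discount $\gamma\in[0,1)$. Let $\Pi$ be any nonempty set of stationary policies. The information gain bonus is

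$$I_u(s,a)=\sum_{j=1}^{d_s+1}\log\left(1+\sigma^{-2}\sigma_j^2(s,a)\right),$$

where $\sigma_j$ is the epistemic uncertainty of the model's $j$th output and $\sigma^2>0$ is the noise variance. The functions $r$ and $I_u$ are measurable. As in the original analysis, the bonus and the temperatures $\alpha_1,\alpha_2\ge0$ stay fixed during the iteration.

We make the original assumption that the reward, the policy entropies, and the epistemic uncertainty are bounded over $\mathcal S\times\mathcal A$ and $\Pi$. In particular, $I_u$ is bounded. Inequalities between functions are pointwise.

### 2.2 Soft policy evaluation

For a bounded measurable $Q$, define

$$
\begin{aligned}
J_Q(\pi|s)&=\mathbb E_{a\sim\pi(\cdot|s)}\big[Q(s,a)-\alpha_1\log\pi(a|s)+\alpha_2I_u(s,a)\big],\\
\mathcal T^\pi Q(s,a)&=r(s,a)+\gamma\,\mathbb E_{s'|s,a}\big[J_Q(\pi|s')\big].
\end{aligned}\tag{1}
$$

When $\alpha_1=0$, we omit the logarithm and allow deterministic policies. Let $P^\pi$ denote expectation over the next state and action. Then

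$$\mathcal T^\pi Q=r^\pi+\gamma P^\pi Q,\tag{2}$$

where $r^\pi=\mathcal T^\pi0$ is bounded uniformly in $\pi$. The soft $Q$-function is the discounted sum $Q^\pi=\sum_{t\ge0}(\gamma P^\pi)^tr^\pi$. It is therefore bounded uniformly in $\pi$ and satisfies $Q^\pi=\mathcal T^\pi Q^\pi$. Soft policy evaluation computes it by iterating $\mathcal T^\pi$. This converges because $(\mathcal T^\pi)^nQ-Q^\pi=(\gamma P^\pi)^n(Q-Q^\pi)$.

### 2.3 Soft policy update

Given $Q$, the update returns a policy $\pi'\in\Pi$ with

$$J_Q(\pi'|s)\ge J_Q(\pi|s)\qquad\text{for all }\pi\in\Pi,\ s\in\mathcal S.\tag{3}$$

We call $\pi'$ *greedy for* $Q$. Ties may be broken arbitrarily. Sukhija et al. (2025) write the update as an $\arg\max$ and take its existence for granted. We need it to exist only at the iterates and, to obtain an optimal policy, at their limit. Section 4 shows that existence at the limit is necessary for their conclusion.

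## 3 A discounted triangle inequality

We measure how far one bounded function rises above another by the *signed gap*

$$d(F,G)=\sup_{s,a}\big(F(s,a)-G(s,a)\big).$$

Unlike a norm, the gap also records order: $d(F,G)\le0$ means $F\le G$. One estimate can therefore prove both comparisons and convergence. If $\pi'$ is greedy for $Q$, then every $\pi\in\Pi$ satisfies

$$\boxed{\,d(Q^\pi,Q^{\pi'})\le\gamma\,d(Q^\pi,Q)+\gamma\,d(Q,Q^{\pi'}).\,}\tag{4}$$

This is the triangle inequality through $Q$, improved by a factor $\gamma$.

**Convergence of MaxInfoRL.** Let $Q^*=\sup_{\pi\in\Pi}Q^\pi$, taken pointwise. We do not assume that $Q^*$ solves any equation, or that a single policy attains it.

**Theorem 3.1 (MaxInfoRL soft Q learning).** *Let the reward, the policy entropies, and the epistemic uncertainty be bounded. Start from any $\pi_0\in\Pi$, let $\pi_{k+1}$ be greedy for $Q^{\pi_k}$, and put $\Delta=d(Q^*,Q^{\pi_0})$. Then $Q^{\pi_k}$ increases to $Q^*$, and*

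$$0\le Q^*-Q^{\pi_k}\le\gamma^k\Delta.$$

*Any policy $\pi^*\in\Pi$ that the update returns at this limit has $Q^{\pi^*}=Q^*$. Hence $Q^{\pi_k}\to Q^{\pi^*}$ uniformly, and $Q^\pi(s,a)\le Q^{\pi^*}(s,a)$ for all $\pi\in\Pi$ and $(s,a)\in\mathcal S\times\mathcal A$.*

Appendix A proves (4) and the theorem. Applied to a constant sequence, the theorem also shows that any policy left unchanged by the update is optimal.

## 4 Examples and extensions

We now examine the scope of the statement. The details are in Appendix B, and the proof of Theorem 3.1 uses none of them.

**Does it lose generality to require the update at the limit?** No. To run the algorithm from any policy, the update must exist at every $Q^\pi$ with $\pi\in\Pi$. If $\Pi$ contains an optimal policy, then $Q^*$ is one of these functions. Thus the requirement holds whenever the original conclusion does. It cannot be dropped: in Example B.2, the update exists at every $Q^\pi$, yet no policy is optimal.

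**Do the action distributions converge as well?** They converge geometrically for Boltzmann policies, and for every convex class when $\alpha_1>0$. They also converge for compact classes with an upper semicontinuous objective and a unique maximizer (Corollary B.1). For arbitrary $\Pi$, this reading of the original statement is false. In the second part of Example B.2, an optimal policy exists and every update is unique, but the distributions oscillate.

**May the bonus change as data arrive?** Convergence to $Q^{\pi^*}$ persists if the bonuses converge uniformly. Some restriction is needed, since a bonus alternating between two constants makes the evaluated $Q$-functions oscillate even when $\Pi$ contains a single policy.

## 5 Related Works

**Policy iteration.** The method goes back to Howard (1960). Its usual analysis first proves improvement by applying $\mathcal T^{\pi_{k+1}}$ repeatedly. It then compares the iterates with the fixed point of the optimality operator (Puterman, 1994; Nanda & Chen, 2026, Theorem B.1). Geist et al. (2019) develop the operator theory for regularized problems, and Cen et al. (2022) prove rates for tabular soft policy iteration. The theorem of Haarnoja et al. (2018) allows a restricted class and is stated for finite action sets. General families of policy operators, and the role played by the existence of greedy policies, belong to abstract dynamic programming (Denardo, 1967; Peng et al., 2026). The rate $\gamma^k$ and the optimality of policies greedy for $Q^*$ are thus classical. Our contribution is the shorter route to them.

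**Loss of greedy policies.** The closest argument is the bound $\|V^*-V^{\pi'}\|_\infty\le 2\gamma\|V^*-V\|_\infty/(1-\gamma)$ for $\pi'$ greedy for $V$ (Singh & Yee, 1994, building on work of Bertsekas). Our proof of (4) uses its standard decomposition, but keeps the signs and compares with an arbitrary policy. One-sided estimates also appear in the analysis of approximate policy iteration by Bertsekas & Tsitsiklis (1996). These works use such estimates to control errors once the exact theory is available. We observe that (4) already yields the exact convergence theorem.

**Kernelized bandits.** Appendix C uses the same two standard inputs as the original regret proof: a kernel confidence bound (Abbasi-Yadkori, 2012; Chowdhury & Gopalan, 2017; Durand et al., 2018) and the variance-sum bound of Srinivas et al. (2010). Kim et al. (2026) study related randomized schedules and bound the regret of the final recommendation.

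## 6 Conclusion

We proved the convergence of MaxInfoRL by applying one inequality three times. The proof needs no optimality operator, no fixed point theorem, and no separate improvement argument. It uses only the boundedness of the bonus, so it applies to any bounded intrinsic reward.

Like the original theorem, ours concerns exact evaluation and maximization at every state with fixed temperatures. It does not cover neural network training or automatic temperature tuning. Whether signed gaps also simplify the analysis of such coupled updates is a question for future work.

## A Proof of Theorem 3.1

**Lemma A.1.** *If $Q$ is bounded and measurable and $\pi'$ is greedy for $Q$, then (4) holds for every $\pi\in\Pi$.*

*Proof.* By (1) and (3), $\mathcal T^\pi Q\le\mathcal T^{\pi'}Q$. Hence

$$
\begin{aligned}
Q^\pi-Q^{\pi'}&=\mathcal T^\pi Q^\pi-\mathcal T^{\pi'}Q^{\pi'}\\
&\le(\mathcal T^\pi Q^\pi-\mathcal T^\pi Q)+(\mathcal T^{\pi'}Q-\mathcal T^{\pi'}Q^{\pi'})\\
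&\le\gamma\,d(Q^\pi,Q)+\gamma\,d(Q,Q^{\pi'}).
\end{aligned}
$$

The last line uses (2) and bounds each expectation by a supremum. ∎

*Proof of Theorem 3.1.* Write $Q_k=Q^{\pi_k}$. All gaps below are finite, and $\sup_\pi d(Q^\pi,G)=d(Q^*,G)$ because suprema commute.

*Step 1.* In (4), take $Q=Q_k$, $\pi'=\pi_{k+1}$, and $\pi=\pi_k$:

$$d(Q_k,Q_{k+1})\le\gamma\,d(Q_k,Q_{k+1}).$$

Since $\gamma<1$, this gap is at most zero, so $Q_k\le Q_{k+1}$.

*Step 2.* Keep the same $Q$ and $\pi'$. The last term of (4) is at most zero by Step 1, so the supremum over $\pi$ gives

$$d(Q^*,Q_{k+1})\le\gamma\,d(Q^*,Q_k).$$

Therefore $0\le Q^*-Q_k\le\gamma^k\Delta$. In particular, $Q^*=\lim_kQ_k$ is measurable.

*Step 3.* Take $Q=Q^*$ and $\pi'=\pi^*$. Now $d(Q^\pi,Q^*)\le0$, so the supremum over $\pi$ gives

$$d(Q^*,Q^{\pi^*})\le\gamma\,d(Q^*,Q^{\pi^*}).$$

Thus $Q^*\le Q^{\pi^*}$. The reverse inequality holds by the definition of $Q^*$. ∎

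## B Details for Section 4

### B.1 Convergence of the action distributions

**Corollary B.1.** *In the setting of Theorem 3.1, fix a state $s$. Write $q_k=\pi_k(\cdot|s)$, $q^*=\pi^*(\cdot|s)$, and $J=J_{Q^*}(\cdot|s)$.*

1. *If $\alpha_1>0$ and $q^*$ is the Boltzmann density $Z^{-1}\exp\big((Q^*+\alpha_2I_u)(s,\cdot)/\alpha_1\big)$, then $D_{\mathrm{KL}}(q_{k+1}\|q^*)\le\gamma^k\Delta/\alpha_1$.*
2. *If $\alpha_1>0$ and $\Pi$ is convex, then $\|q_{k+1}-q^*\|_1^2\le4\gamma^k\Delta/\alpha_1$.*
3. *If $\{\pi(\cdot|s):\pi\in\Pi\}$ is a compact metric space on which $J$ is upper semicontinuous with a unique maximizer, then $q_k\to q^*$.*

*Proof.* The distribution $q_{k+1}$ maximizes $J_{Q_k}(\cdot|s)$, which lies between $J-\gamma^k\Delta$ and $J$. Hence

$$0\le J(q^*)-J(q_{k+1})\le\gamma^k\Delta.\tag{5}$$

In case 1, $J(q)=\alpha_1\log Z-\alpha_1D_{\mathrm{KL}}(q\|q^*)$, so (5) is the claim. This identity also shows that the Boltzmann policy is greedy whenever it belongs to $\Pi$.

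In case 2, put $q=q_{k+1}$ and $m=(q+q^*)/2$. Then

$$J(q^*)\ge J(m)=\frac{J(q)+J(q^*)}2+\frac{\alpha_1}2\big(D_{\mathrm{KL}}(q\|m)+D_{\mathrm{KL}}(q^*\|m)\big).$$

By Pinsker's inequality, $D_{\mathrm{KL}}(\mu\|\nu)\ge\frac12\|\mu-\nu\|_1^2$, each divergence is at least $\|q-q^*\|_1^2/8$. Now apply (5).

In case 3, (5) and upper semicontinuity show that every limit point of $(q_k)$ maximizes $J$, and so equals $q^*$. ∎

### B.2 A counterexample

**Example B.2.** Let $\gamma\in(0,1)$, $b=\gamma/8$, $\mathcal S=\mathbb R$, and $\mathcal A=[-1,2]^2$. Take $I_u$ constant. With $x=\mathbf 1\{s\ge0\}$, set

$$r(s,a)=x\left(\tfrac13-a_1^2\right),\qquad\Pr(s'\ge0\mid s,a)=\tfrac12-\tfrac18xa_1.$$

These probabilities lie in $(0,1)$, so they can be realized by dynamics $s'=f(s,a)+w$ with Gaussian noise. For $u,z\in[0,1]$, let $\pi_{u,z}$ be uniform on $[-1,1]^2+x(u,z)$. The reward is bounded, and every policy has entropy $\log4$.

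The soft state value of $\pi_{u,z}$ depends only on $x$. Write it as $V_0+xv$, and put $h=\alpha_1\log4+\alpha_2I_u$. The evaluation equations are

$$V_0=h+\gamma(V_0+v/2),\qquad v=-u^2-buv.$$

Thus $v=-u^2/(1+bu)$. Both $v$ and $V_0$ strictly decrease in $u$, and hence so does

$$Q^{\pi_{u,z}}(s,a)=r(s,a)+\gamma\Big(V_0+\big(\tfrac12-\tfrac18xa_1\big)v\Big).$$

At $x=0$, all policies coincide. At $x=1$, the update objective of a candidate $\pi_{u',z'}$ is $-u'^2-bu'v$ plus a constant. It is maximized exactly when $u'=-bv/2$. Accordingly, define

$$u_0=1,\qquad u_{k+1}=\frac{bu_k^2}{2(1+bu_k)}\in(0,u_k),\qquad\pi_k=\pi_{u_k,\;k\bmod2}.$$

- In the class $\Pi=\{\pi_k:k\ge0\}$, the unique update of $\pi_k$ is $\pi_{k+1}$, which is strictly better. No policy is optimal.
- In the class $\Pi\cup\{\pi_{0,0}\}$, the added policy is optimal and is its own unique update. The run from $\pi_0$ is unchanged. At every $s\ge0$, the mean of $a_2$ alternates between $0$ and $1$, so the action distributions do not converge even weakly.

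### B.3 Changing bonuses

Suppose round $k$ uses a bonus $I_k$ with $\alpha_2|I_k-I_u|\le\eta_k\to0$. Let $Q_k$, $Q^*$, and $J_Q$ still refer to the limiting bonus $I_u$.

The function evaluated in round $k$ is within $\gamma\eta_k/(1-\gamma)$ of $Q_k$, so the objective being maximized is within $\eta_k/(1-\gamma)$ of $J_{Q_k}$. Hence (3) and (4) hold for $Q=Q_k$ and $\pi'=\pi_{k+1}$ up to an additive error $e_k=2\eta_k/(1-\gamma)$. Steps 1 and 2 become

$$d(Q_k,Q_{k+1})\le\frac{e_k}{1-\gamma},\qquad d(Q^*,Q_{k+1})\le\gamma\,d(Q^*,Q_k)+\frac{e_k}{1-\gamma}.$$

Taking the limit superior shows that $Q_k\to Q^*$ uniformly. Step 3 is unchanged.

## C Regret of ε–MaxInfoRL for bandits

### C.1 Setting and statement

Let $\Theta$ be compact and let $k$ be a continuous kernel, scaled so that $k(\theta,\theta)\le1$. In this appendix, $J$ denotes the unknown objective, with $\|J\|_k\le B$, $|J|\le J_{\max}/2$, and maximizer $\theta^*$. Playing $\theta_t$ reveals $J(\theta_t)$ plus conditionally $\sigma$-sub-Gaussian noise.

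Let $\mu_t,\sigma_t$ be the Gaussian process posterior mean and standard deviation before round $t$, with regularization $\lambda>0$. The maximum information gain $\Gamma_T$ is the largest value of $\frac12\log\det(I+K/\lambda)$ over kernel matrices $K$ of $T$ points.

In round $t$, the algorithm draws $Z_t\sim\mathrm{Bernoulli}(\epsilon_t)$ independently of the past. It plays a maximizer of $\sigma_t$ if $Z_t=1$, and a maximizer of $\mu_t$ otherwise. Its regret is $R_T=\sum_{t\le T}(J(\theta^*)-J(\theta_t))$. For $\delta\in(0,1]$, put

$$L=\log(3/\delta),\qquad c=\frac2{\log(1+1/\lambda)},\qquad\beta_T=B+\sigma\sqrt{2(\Gamma_T+L)/\lambda}.$$

**Theorem C.1.** *Let $\epsilon_t=t^{2\alpha-1}$ with $0<\alpha<1/2$. With probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le J_{\max}\left(\frac{T^{2\alpha}}\alpha+L\right)+2\beta_T\sqrt{2(c\Gamma_T+L)}\;T^{1-\alpha}.$$

This gives the bound $\mathcal O(J_{\max}T^{2\alpha}+\Gamma_TT^{1-\alpha})$, which Sukhija et al. (2025) state for $1/4<\alpha<1/2$. They first bound the number of exploration rounds from below. We bound the sum of the largest variances directly.

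### C.2 Proof of Theorem C.1

We use two standard facts.

- **(a)** With probability at least $1-\delta/3$, $|\mu_t(\theta)-J(\theta)|\le\beta_t\sigma_t(\theta)$ for all $t$ and $\theta$ (Abbasi-Yadkori, 2012; Durand et al., 2018).
- **(b)** For every sequence of points, $\sum_{t\le T}\log(1+\sigma_t^2(\theta_t)/\lambda)\le2\Gamma_T$ (Srinivas et al., 2010). By concavity of the logarithm, $\sum_{t\le T}\sigma_t^2(\theta_t)\le c\Gamma_T$.

*Proof.* All sums run over $t\le T$. Put $m_t=\max_\theta\sigma_t(\theta)\in[0,1]$. An exploration round costs at most $J_{\max}$. On the event in (a), a round that maximizes $\mu_t$ costs at most $2\beta_Tm_t$. By Cauchy–Schwarz,

$$R_T\le J_{\max}\sum Z_t+2\beta_T\sqrt{T\sum m_t^2}.\tag{6}$$

If $x_t\in[-1,1]$ is determined before round $t$, then

$$\mathbb E[e^{x_tZ_t}\mid\text{past}]=1+\epsilon_t(e^{x_t}-1)\le\exp\big(\epsilon_t(e^{x_t}-1)\big).$$

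Hence $\exp\sum\big(x_tZ_t-\epsilon_t(e^{x_t}-1)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}=\delta/3$. Outside this event,

$$\sum x_tZ_t\le\sum\epsilon_t(e^{x_t}-1)+L\qquad\text{for all }T.$$

The choice $x_t=1$ gives $\sum Z_t\le2\sum\epsilon_t+L\le T^{2\alpha}/\alpha+L$. The choice $x_t=-m_t^2$, together with $1-e^{-y}\ge y/2$ on $[0,1]$, gives

$$\frac{\epsilon_T}2\sum m_t^2\le\sum Z_tm_t^2+L\le c\Gamma_T+L.$$

The last step uses (b), since $m_t=\sigma_t(\theta_t)$ whenever $Z_t=1$. Substitute both bounds into (6), use $\sqrt{T/\epsilon_T}=T^{1-\alpha}$, and take a union bound over the three failure events. ∎
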